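\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Kuramoto oscillators in a frequency-dependent tree network:\\
a counterexample and short proofs of corrected coupling conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the coupling condition given by Jafarian, Yi, Pirani, Sandberg and Johansson for Kuramoto oscillators on a tree, with links weighted by positive exogenous frequencies. Their result cannot be proved as stated: a line of three oscillators meets the condition, and none of its solutions synchronizes. We prove two corrected statements, each in a few lines. If the largest frequency difference over the edges is replaced by the Euclidean norm of these differences, their level set is invariant and the solutions starting in it synchronize in frequency. Under a second explicit bound, a single trigonometric polynomial proves frequency synchronization from all initial phases. We also show that the original claims hold for $n$ oscillators once the original bound is multiplied by $\pi(n-1)$, and that some trees require a factor of order at least $\sqrt n$.
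\end{abstract}

\section{Introduction}\label{sec:int}
A basic question about a network of Kuramoto oscillators is how strong the coupling must be for all oscillators to reach a common frequency. On general graphs, sufficient conditions compare a Euclidean norm of the frequency differences with the algebraic connectivity, and restrict the initial phases \cite{jmb,db}. On trees, the threshold for the existence of a locally stable synchronized solution is known exactly \cite{dt,dcb,sdb}.

Jafarian et al.\ \cite{j18} consider a tree in which the coupling felt by each oscillator is proportional to its own exogenous frequency. Their main result \cite[Propositions 1 and 3]{j18} is a bound on the common coupling coefficient, built from the largest frequency difference over the edges and the smallest eigenvalue of a weighted edge Laplacian. Above this bound, a certain level set is claimed to be invariant, and the frequencies are claimed to synchronize whenever neighboring phases start close enough.\\[1mm]
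{\it Main contributions:} We show that both claims are false as stated (Proposition~\ref{pr:false}), so they have no proof at full strength. We then give short proofs under corrected bounds. Proposition~\ref{pr:local} changes only the norm in the bound, and gives invariance of the level set and synchronization inside it. Proposition~\ref{pr:global} uses a different bound, which also involves the largest eigenvalue, and gives synchronization from all initial phases. A somewhat longer argument, which these results do not need, recovers both original claims with the original bound multiplied by at most $\pi(n-1)$.

The argument of \cite{j18} first confines the phases, then differentiates the dynamics, and then treats the resulting time-varying linear system with a second Lyapunov function. Compared with this, Proposition~\ref{pr:global} differentiates one explicit function and needs no invariant set. Proposition~\ref{pr:local} is a tree version of the Euclidean conditions of \cite{jmb,db}. Its proof combines the function $V$ of \cite{j18} with the classical potential of the Kuramoto model \cite{vhw}. Our global results rest on making this potential periodic. That idea is due to Bakaev and Guzh, and it has been developed for general systems with periodic nonlinearities, see \cite{lps,sp}. We contribute only the particular corrections and the estimates for trees. Some restriction on the graph is needed, since the classical model on a complete graph can have non-synchronizing solutions for every coupling strength \cite[Example 2.2]{hr}.

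Section~\ref{sec:pre} recalls the model and the claims of \cite{j18}. Section~\ref{sec:coup} contains the counterexample and the two short proofs. Section~\ref{sec:ext} removes the largest eigenvalue from the global condition. Section~\ref{sec:num} compares the bounds numerically, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries and Problem formulation}\label{sec:pre}
Let $B\in\R^{n\times m}$ be the incidence matrix of an arbitrarily oriented tree with $n\ge2$ nodes and $m=n-1$ edges. Then $B$ is injective, its range consists of the vectors with zero sum, $B^T$ is onto, and the kernel of $B^T$ consists of the constant vectors. We also use Barbalat's lemma \cite[Lemma 8.2]{khalil}: an integrable, uniformly continuous function on $[0,\infty)$ tends to zero.

\begin{definition}
A set is \emph{forward invariant} if the solutions starting in it remain in it. A solution $\theta(t)$ \emph{synchronizes} (in frequency) if $\dot\theta_i(t)-\dot\theta_j(t)\to0$ as $t\to\infty$ for all $i,j$.
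\end{definition}

\noindent{\bf Notation}\\
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\mathbf 1_n$ for the vector of ones, and $u_{i,j}$ for $u_i-u_j$. The sine of a vector is taken entrywise. Indices $i,j$ refer to nodes and $k$ to edges.

\subsection{Problem formulation}
With ${\cal N}_i$ the set of neighbors of node $i$, the model of \cite{j18} is
\begin{equation}\label{eq:model}
\dot\theta_i=\omega_i-\kappa\,\omega_i\sum_{j\in{\cal N}_i}\sin(\theta_i-\theta_j).
\end{equation}
The following is assumed throughout.
\begin{assumption}
The graph is a tree, $\kappa>0$, and $\omega_i>0$ for all $i$.
\end{assumption}
Put $\Omega=\diag(\omega_1,\dots,\omega_n)$, $A=B^T\Omega B$ and $b=B^T\Omega\mathbf 1_n$. Since $B$ is injective, $A$ is positive definite. Its eigenvalues are denoted by $\lambda_1\le\dots\le\lambda_m$. The relative phases $x=B^T\theta$ obey
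\begin{equation}\label{eq:x}
\dot x=b-\kappa A\sin x,
\end{equation}
and a solution synchronizes if and only if $\dot x\to0$.

Fix $\eps\in(0,\frac\pi2)$, let $\eta=\frac\pi2-\eps$ and $c=1-\cos\eta$, and define
\begin{gather*}
V=\sum_k(1-\cos x_k),\\
S=\{\theta:\|x\|_\infty\le\eta\},\qquad S'=\{\theta\in S: V\le c\}.
\end{gather*}
With phases read modulo $2\pi$, $S'$ is the largest sublevel set of $V$ inside $S$, as in \cite{j18}. Let $\Delta=\|b\|_\infty$ be the largest frequency difference over the edges. Propositions 1 and 3 of \cite{j18} assert that
\begin{equation}\label{eq:old}
\kappa\ge\frac{\Delta}{\lambda_1\cos\eps}
\end{equation}
implies, respectively,
\begin{itemize}
\item[] (C1) $S'$ is forward invariant;
\item[] (C2) every solution starting in $S$ synchronizes.
\end{itemize}
We ask which bounds on $\kappa$ do imply these conclusions.

\section{The coupling strength}\label{sec:coup}
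We first show that \eqref{eq:old} has to be changed.

\begin{proposition}\label{pr:false}
Condition \eqref{eq:old} implies neither (C1) nor (C2).
\end{proposition}
\begin{proof}
Take a line of three nodes with frequencies $1,2,3$, and let $\kappa=\frac35$ and $\eps=\frac\pi{10}$. For $x=(\theta_2-\theta_1,\theta_3-\theta_2)^T$,
\[
A=\begin{bmatrix}3&-2\\-2&5\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Here $\lambda_1=4-\sqrt5>1.76$ and $\cos\eps>0.95$, so $\kappa\lambda_1\cos\eps>1=\Delta$ and \eqref{eq:old} holds. However, \eqref{eq:x} gives
\[
5\dot x_1+2\dot x_2=7-11\kappa\sin x_1\ge\tfrac25 .
\]
Thus no solution synchronizes and no solution stays in $S$.
\end{proof}

\begin{remark}
The proof of (C1) in \cite{j18} bounds $\dot V$ by a sum over the edges, but checks the sign only of those terms whose phase difference is large. The other terms can be positive. In addition, the proof of (C2) applies (C1) to initial points of $S$ that need not lie in $S'$.
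\end{remark}

For the positive results, define
\[
f=A^{-1}b,\quad \kappa_c=\|f\|_\infty,\quad s=f/\kappa,\quad z=\sin x-s,
\]
so that \eqref{eq:x} reads
\begin{equation}\label{eq:z}
\dot x=-\kappa Az .
\end{equation}
Hence a solution synchronizes if and only if $z\to0$, which requires $\kappa\ge\kappa_c$. This is the known threshold for trees \cite{dt,dcb,sdb}.

\begin{lemma}\label{lem}
A solution synchronizes if, along it, some bounded $C^1$ function $F$ satisfies $\dot F\le-\alpha\,z^TAz$ with a constant $\alpha>0$.
\end{lemma}
\begin{proof}
The nonnegative function $z^TAz$ is integrable on $[0,\infty)$. It is uniformly continuous because $z$ and $\dot z$ are bounded. Barbalat's lemma gives $z\to0$.
\end{proof}

The first correction replaces $\|b\|_\infty$ in \eqref{eq:old} by $\|b\|$.

\begin{proposition}\label{pr:local}
If
\begin{equation}\label{eq:local}
\kappa\ge\frac{\|b\|}{\lambda_1\cos\eps},
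\end{equation}
then $S'$ is forward invariant and every solution starting in $S'$ synchronizes.
\end{proposition}
\begin{proof}
Multiply the inequality $1+\cos x_k\ge2-V$ by $1-\cos x_k$ and sum over $k$. Whenever $c<V<1$, this gives
\[
\|\sin x\|^2\ge V(2-V)>c(2-c)=\cos^2\eps ,
\]
and therefore, by \eqref{eq:x} and \eqref{eq:local},
\[
\dot V=(\sin x)^T\dot x\le\|\sin x\|\big(\|b\|-\kappa\lambda_1\|\sin x\|\big)<0 .
\]
So a solution starting in $S'$ keeps $V\le c$, and by continuity it keeps $|x_k|\le\eta$ for all $k$. Along it, the potential $U=V-s^Tx$ is bounded and $\dot U=z^T\dot x=-\kappa z^TAz$. Lemma~\ref{lem} applies.
\end{proof}

The second correction covers all of $S$, because it does not restrict the initial phases.

\begin{proposition}\label{pr:global}
Every solution of \eqref{eq:model} synchronizes if
\begin{equation}\label{eq:global}
\kappa>\mu\kappa_c,\qquad\text{where } \mu=\frac{\lambda_1+\lambda_m}{\sqrt{\lambda_1\lambda_m}} .
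\end{equation}
\end{proposition}
\begin{proof}
The function
\[
W=-\sum_k(1+s_k\sin x_k-2s_k^2)\cos x_k
\]
is bounded, and $\partial W/\partial x_k=(1+2s_k\sin x_k)\,z_k$. By \eqref{eq:z} and $\kappa|s_k|\le\kappa_c$,
\[
\dot W\le-\kappa\,z^TAz+2\kappa_c\|z\|\,\|Az\| .
\]
Since $(A-\lambda_1I)(\lambda_mI-A)$ is positive semidefinite, we have Kantorovich's inequality
\begin{align*}
(\lambda_1+\lambda_m)\,z^TAz&\ge\|Az\|^2+\lambda_1\lambda_m\|z\|^2\\
&\ge2\sqrt{\lambda_1\lambda_m}\,\|z\|\,\|Az\| .
\end{align*}
Thus $\dot W\le-(\kappa-\mu\kappa_c)\,z^TAz$, and Lemma~\ref{lem} applies.
\end{proof}

\begin{remark}
The potential $U$ is in general unbounded, because $\partial U/\partial x_k=z_k$ has mean $-s_k$ over a period. The factor $1+2s_k\sin x_k$ makes this mean zero. The original Bakaev--Guzh procedure does the same by adding a multiple of $|z_k|$ to $z_k$.
\end{remark}

\begin{remark}
The vector $f$ is explicit. Since $B^T\Omega(\mathbf 1_n-Bf)=0$, we have $\Omega(\mathbf 1_n-Bf)=\bar\omega\mathbf 1_n$ for some number $\bar\omega$, that is, $(Bf)_i=1-\bar\omega/\omega_i$. Let $T_k$ be either component of the tree with edge $k$ removed. Summing over all nodes, and then over $T_k$, gives
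\begin{equation}\label{eq:f}
\bar\omega=\frac{n}{\sum_i1/\omega_i},\qquad
|f_k|=\Big|\sum_{i\in T_k}\frac{\omega_i-\bar\omega}{\omega_i}\Big| .
\end{equation}
Moreover $\dot\theta=\bar\omega\mathbf 1_n-\kappa\Omega Bz$, so the limiting frequency of a synchronizing solution is the harmonic mean $\bar\omega$.
\end{remark}

\subsection{Examples: Smaller changes to the bound do not suffice}
Passing from \eqref{eq:old} to \eqref{eq:local} costs a factor of at most $\sqrt m$. The first example shows that a loss of this order cannot be avoided.

\begin{example}\label{ex:size}\textbf{(Effect of the network size)}:
Attach $\ell$ paths (legs) of $\ell$ edges each to a hub. Take two copies of this tree and join their hubs by an edge labeled $0$, so that $n=2(\ell^2+1)$. Let $\rho_i$ be the distance from node $i$ to its own hub. For small $\delta>0$, set $\omega_i=1+\delta\rho_i$ in the first copy and $\omega_i=1-\delta\rho_i$ in the second. Then $\Delta=\delta$ and $\bar\omega=1+O(\delta^2)$, so \eqref{eq:f} gives
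\[
\lim_{\delta\to0}\frac{|f_0|}{\Delta}=\frac{\ell^2(\ell+1)}2\ge\frac{\ell n}4 .
\]

As $\delta\to0$, $\lambda_1$ tends to the smallest eigenvalue of $B^TB$, which is at least $1/n$. To see this, write $y\in\R^m$ as $B^Tu$ with $u$ vanishing at the first hub. Then $u_i^2\le2y_0^2+2\ell\sum y_k^2$, where the sum runs over the leg of $i$ (it is empty for a hub) and the first term is needed only in the second copy. Hence $\|u\|^2\le n\|y\|^2$, and $\|y\|^2=u^TBy\le\sqrt n\,\|y\|\,\|By\|$.

Since $\ell/4\ge\sqrt n/8$, for small $\delta$ we obtain
\[
\kappa_c>\frac{\sqrt n}9\,\frac\Delta{\lambda_1}\ge\frac{\|b\|}{9\lambda_1}.
\]
For $\kappa<\kappa_c$ no solution synchronizes. No solution stays in $S$ either, by Lemma~\ref{lem} applied to $U$.
\end{example}

The later paper \cite[Eq.~(8)]{j19} quotes \eqref{eq:old}, as a condition for phase cohesiveness, with $\Delta$ replaced by the largest difference over all pairs,
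\[
\Gamma=\max_i\omega_i-\min_i\omega_i .
\]
Proposition~\ref{pr:false} does not cover this version, but invariance fails for it too.

\begin{example}\label{ex:spread}\textbf{(Replacing $\Delta$ by $\Gamma$)}:
Take a star with hub frequency $\frac43$, ten leaves of frequency $1$ and ten leaves of frequency $2$. Then $\Gamma=1$, $\bar\omega=\frac43$ and $|f_k|=\frac13$ for all $k$. Also $\lambda_1\ge1$, since $A$ is the diagonal matrix of the leaf frequencies plus a positive semidefinite matrix. Choose $\kappa=1.05/\cos\eps>\Gamma/(\lambda_1\cos\eps)$. Then $\|s\|^2>2\cos^2\eps$, whereas on $S'$ we have $\|\sin x\|^2\le2c\le2\cos^2\eps$. A solution staying in $S'$ would have $\sin x\to s$ by Lemma~\ref{lem} applied to $U$. So no solution stays in $S'$.

The set $S$ can fail to be invariant for every $\kappa$. Take two adjacent hubs with two leaves each, and let all $\omega_i=1$. Give the left leaves, the left hub, the right hub and the right leaves the phases $0$, $\eta$, $2\eta$ and $3\eta$. The phase difference between the hubs then equals $\eta$ and has derivative $2\kappa\sin\eta>0$.
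\end{example}

\section{Extension: A global condition without the largest eigenvalue}\label{sec:ext}
Condition \eqref{eq:global} involves $\lambda_m$, which does not appear in \eqref{eq:old}. We remove it by correcting the potential on all pairs of nodes instead of on the edges. The pairs are weighted by products of the time constants $1/\omega_i$, as in \cite{db}. Let $P$ be the largest value of $\sum_k|f_k|$ along a path of the tree.

\begin{proposition}\label{pr:pairs}
Every solution of \eqref{eq:model} synchronizes if
\begin{equation}\label{eq:pairs}
\kappa>\frac\pi2\Big(P+\frac\Gamma{\lambda_1}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Let $w_{ij}=\bar\omega/(n\omega_i\omega_j)$. For $u,v\in\R^n$,
\begin{equation}\label{eq:id}
\sum_{i<j}w_{ij}\,u_{i,j}\,v_{i,j}=(B^Tu)^TA^{-1}B^Tv .
\end{equation}
Indeed, adding a constant to $v$ changes neither side, so we may assume $\sum_iv_i/\omega_i=0$. Then $v=\Omega By$ for some $y$, and both sides equal $\sum_iu_iv_i/\omega_i=u^TBy$. In particular,
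\begin{equation}\label{eq:two}
\sum_{i<j}w_{ij}\,\omega_{i,j}\dot\theta_{i,j}=f^T\dot x,\quad
\sum_{i<j}w_{ij}\,\dot\theta_{i,j}^2=\kappa^2z^TAz .
\end{equation}

Put $h(\phi)=\max\{|\sin\phi|-P/\kappa,\,0\}$. By \eqref{eq:pairs}, its mean over a period satisfies $\bar h\ge2/\pi-P/\kappa>\Gamma/(\kappa\lambda_1)$. We claim that
\begin{equation}\label{eq:h}
\sum_{i<j}w_{ij}\,h(\theta_{i,j})^2\le\frac{\|z\|^2}{\lambda_1}\le\frac{z^TAz}{\lambda_1^2}.
\end{equation}
Let $p_j=\frac12e^{2\mathrm i\theta_j}$. Then $|p_{i,j}|=|\sin\theta_{i,j}|$, so $(B^Tp)_k=\zeta_k\sin x_k$ with $|\zeta_k|=1$. Choose $u\in\mathbb C^n$ with $(B^Tu)_k=\zeta_kz_k$. The increment of $p-u$ across edge $k$ has modulus $|s_k|$. Summing along the path from $i$ to $j$ gives $|p_{i,j}-u_{i,j}|\le P/\kappa$, and hence $h(\theta_{i,j})\le|u_{i,j}|$. Now \eqref{eq:h} follows from \eqref{eq:id}, applied to the real and imaginary parts of $u$.

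Let $g$ be a primitive of $h/\bar h-1$. It is periodic, so
\[
F=\kappa V+\sum_{i<j}w_{ij}\,\omega_{i,j}\,g(\theta_{i,j})
\]
is bounded. By \eqref{eq:two}, \eqref{eq:h}, $|\omega_{i,j}|\le\Gamma$ and the Cauchy--Schwarz inequality,
\begin{align*}
\dot F&=\kappa z^T\dot x+\frac1{\bar h}\sum_{i<j}w_{ij}\,\omega_{i,j}\,h(\theta_{i,j})\,\dot\theta_{i,j}\\
&\le-\kappa\Big(\kappa-\frac{\Gamma}{\bar h\lambda_1}\Big)z^TAz .
\end{align*}
The bracket is positive, and Lemma~\ref{lem} applies.
\end{proof}

\begin{corollary}\label{cor}
Let $D\le m$ be the diameter of the tree.
\begin{itemize}
\item[(a)] Both (C1) and (C2) hold if
$\kappa\ge\pi\sqrt{mD}\,\Delta/(\lambda_1\cos\eps)$.
\item[(b)] Every solution synchronizes if
$\kappa\ge8(1+\ln D)\,\Gamma/\lambda_1$.
\end{itemize}
\end{corollary}
\begin{proof}
If all frequencies are equal, then \eqref{eq:local} and \eqref{eq:pairs} hold for every $\kappa>0$. So assume $\Delta>0$.

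(a) Since $\|b\|\le\sqrt m\,\Delta$, condition \eqref{eq:local} holds. Since $\Gamma\le D\Delta\le\sqrt{mD}\,\Delta$ and $P\le\sqrt D\,\|f\|\le\sqrt{mD}\,\Delta/\lambda_1$, so does \eqref{eq:pairs}.

(b) Number the edges of a path $1,2,\dots$ from one end. Let $T_k$ be the side of edge $k$ containing that end, and let $t_k=\sum_{i\in T_k}1/\omega_i$. By \eqref{eq:f}, $|f_k|\le\Gamma t_k$. Let $1,\dots,q$ be the edges with $t_k\le\frac12\sum_{i=1}^n1/\omega_i$.

Fix $k\le q$, put $r=q-k+1$, and let $u$ be the sum of the indicator vectors of $T_k,\dots,T_q$. Then $\|B^Tu\|^2=r$. Moreover $u_{i,j}=r$ for $i\in T_k$ and $j\notin T_q$, and these pairs have total weight at least $t_k/2$. So \eqref{eq:id} gives $r^2t_k/2\le r/\lambda_1$, and therefore
\[
\sum_{k\le q}|f_k|\le\frac{2\Gamma}{\lambda_1}\sum_{r=1}^q\frac1r\le\frac{2\Gamma}{\lambda_1}(1+\ln D).
\]
The same argument from the other end covers the remaining edges. Hence $P\le4(1+\ln D)\Gamma/\lambda_1$, and \eqref{eq:pairs} follows from $5\pi/2<8$.
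\end{proof}

\section{Numerical results}\label{sec:num}
Table~\ref{tab} evaluates the bounds on the four networks of \cite[Table 1]{j18}, with the factor $1/\cos\eps$ omitted as it is there. For the stars, the first frequency is that of the hub. In the first three rows $\mu\kappa_c<\Delta/\lambda_1$. For these networks, Proposition~\ref{pr:global} therefore proves (C2) under the unchanged condition \eqref{eq:old}, and extends it to all initial phases.

\begin{table}[h]
\centering
\caption{Necessary, original and corrected bounds (rounded)}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Network & $\kappa_c$ & $\Delta/\lambda_1$ & $\|b\|/\lambda_1$ & $\mu\kappa_c$\\
\hline
Star $(20,3,2,1)$ & 1.12 & 13.4 & 22.0 & 7.60\\
Star $(1,10,5,6)$ & 0.73 & 1.68 & 2.06 & 1.56\\
Line $(20,3,2,1)$ & 1.19 & 10.4 & 10.4 & 4.80\\
Line $(1,10,5,6)$ & 1.73 & 5.48 & 6.30 & 7.10\\
\hline
\end{tabular}
\end{table}

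\section{Conclusions}\label{sec:con}
The coupling condition of \cite{j18} fails already for three oscillators. With the Euclidean norm in place of the maximum norm, it gives invariance of $S'$ and synchronization from $S'$. Under \eqref{eq:global} or \eqref{eq:pairs}, one bounded Lyapunov function gives synchronization from all initial phases. Two questions are not settled here. The best factor by which \eqref{eq:old} must be multiplied to give (C2) on all trees with $n$ nodes lies between the orders $\sqrt n$ and $n$. Also, with $\Gamma$ in place of $\Delta$, we have proved (C2) only up to the factor $8(1+\ln D)$, and we do not know whether this factor can be dropped.

\end{document}
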